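# Variable Selection Via Subtle Uprooting in High Dimensions: Exact Selection Probabilities Under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

This article studies the global minimizer of the subtle uprooting criterion of Su (2015) in linear regression with Gaussian errors and well-conditioned Gaussian predictors. The dimension $p$ may exceed the sample size $n$, provided the search is confined to models of size at most $K$ with $K\log(ep/K)=o(n)$. Under a separation condition on the population criterion, a leave-one-out argument that needs no convexity gives a coordinatewise expansion of the estimator. For independent predictors and under a further growth condition, this yields the exact limiting probability of correct selection, and hence a necessary and sufficient condition for consistency, with no lower bound on the signals. Su's claim of selection consistency for a fixed shape parameter and the BIC penalty turns out to be false. For coefficients of constant order, $o(p)$ true predictors, and a row-sum condition on the covariance, we determine, with its constant, the largest model that any penalty level can recover with a fixed shape parameter.

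**Key Words:** Information criteria; Leave-one-out; Nonconvex regularization; Selection consistency.

## 1. INTRODUCTION

Consider $n$ observations from the linear model

$$y=X\beta_0+\varepsilon,\tag{1}$$

where the $n\times p$ matrix $X$ has independent $N(0,\Sigma)$ rows and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. The goal is to recover the support $S$ of $\beta_0$, whose size is $s$. Subtle uprooting (Su 2015) solves the smooth problem

$$\min_\gamma\ n\log\|y-XW\gamma\|^2+\lambda\,\mathrm{tr}(W),\qquad W=\mathrm{diag}\{\tanh(a\gamma_j^2)\},\tag{2}$$

and estimates $\beta_0$ by $W\gamma$. For fixed $p$, fixed $a>0$, and $\lambda=\log n$, Su states that the global minimizer converges at rate $n^{-3/8}$ (his Theorem 1) and is selection consistent (his Theorem 2). Su et al. (2018) let $a$ grow with $n$ and state an oracle property for some local minimizer, again with $p$ fixed.

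More is known for other concave penalties. Knight and Fu (2000) identified the critical penalty level for the bridge estimator in fixed dimension, and Huang, Horowitz, and Ma (2008) treated its global minimizer with growing $p<n$. Zhang and Zhang (2012) developed a general theory of global minimizers for $p\gg n$; see also Fan and Lv (2013) and Loh and Wainwright (2017). These high-dimensional results give sufficient conditions for correct selection, with a lower bound on the nonzero coefficients. They do not give the probability of correct selection.

That probability requires control of every coordinate of the estimator, weak signals included. Arguments that hold uniformly over signals and noise for a given design need $n$ of order at least $s^2$ for such control (Chen et al. 2026). Javanmard and Montanari (2018) passed this barrier for the LASSO by leaving out one column of a Gaussian design, and Bellec and Zhang (2023) treated general convex penalties. Both use convexity to keep the solution stable. A global minimizer of (2) can jump when the data are perturbed.

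In this article, we give a leave-one-out argument that does not need stability. Under the conditions of Section 4, it leads to four results.

1. The estimator has a coordinatewise expansion with $p\gg n$ and no lower bound on the signals (Theorem 1). With fixed $p$, Su's rate $n^{-3/8}$ becomes $n^{-1/2}$.
2. For independent predictors and a growth condition, the probability of correct selection equals an explicit product up to $o(1)$ (Theorem 2). This is the main result.
3. For correlated predictors with strong signals, $s=o(p)$, and a row-sum condition, selection has a sharp threshold (Theorem 3). The negative half shows that Su's Theorem 2 is false: with a null predictor present, his choice of $(a,\lambda)$ selects correctly with probability tending to zero.
4. In the same correlated setting, with coefficients of constant order, a fixed $a$ works after $\lambda$ is raised. It does so exactly up to an explicit model size of order $(n/\log p)^{2/3}\log(n/\log p)$ (Theorem 4).

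Section 2 describes the penalty and Section 3 gives the leave-one-out argument. Section 4 states the theorems and Section 5 discusses their scope. The theorems are proved in the supplementary materials that follow Section 5.

## 2. THE UPROOTING PENALTY

### 2.1 The Estimator

Define $\rho:[0,\infty)\to[0,1)$ by $\rho(b\tanh b^2)=\tanh b^2$ for $b\ge0$. In terms of $\beta=W\gamma$, the objective in (2) is

$$Q(\beta)=n\log\|y-X\beta\|^2+\lambda\,d(\beta),\qquad d(\beta)=\sum_{j=1}^p\rho(\sqrt a\,|\beta_j|).\tag{3}$$

For $p\ge n$ this is unbounded below, so the model size must be limited. Let $\tilde\beta$ be any measurable global minimizer of $Q$ over $\{\|\beta\|_0\le K\}$, and let $\tilde S$ be its support. The choice $K=p$ gives the original estimator.

We work in standard-error units:

$$u=\sqrt n\,\beta/\sigma,\qquad \mu=\sqrt n\,\beta_0/\sigma,\qquad \alpha=\sigma\sqrt{a/n},\qquad f(u)=\lambda\rho(\alpha|u|).$$

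### 2.2 The Threshold $T$

The parameters $a$ and $\lambda$ affect selection mainly through

$$T=\inf_{u>0}\frac{u^2+f(u)}{2u}=\frac1{2\alpha}\inf_{b>0}\Big\{b\tanh b^2+\frac{\lambda\alpha^2}{b}\Big\}.\tag{4}$$

This is the threshold level used by Antoniadis and Fan (2001) and Zhang and Zhang (2012), and parts (ii) and (iii) below follow their arguments. For $\kappa>0$, let $T_\kappa$ be the first infimum in (4) with $f/\kappa$ in place of $f$. It lies between $T$ and $T/\kappa$.

**Proposition 1.**

(i) *$\rho$ is increasing and concave, and $\rho(x)/x^{2/3}$ decreases from 1.*

(ii) *$T^2-(T-|u|)_+^2\le f(u)\le T^2+2T|u|$, and $f'(u)\le2T(T/u)^{1/3}$ for $u\ge T$.*

(iii) *Let $t$ minimize $\kappa(t-z)^2+f(t)$ over $\mathbb R$. Then $|z-t|\le T_\kappa$. If $t\ne0$, then $|z|\ge T_\kappa$ and $3\kappa t^2\ge f(t)$.*

(iv) *$T\le\sqrt\lambda$, with asymptotic equality if $\lambda\alpha^2\to\infty$. Also $T\le2(\lambda/3)^{3/4}\alpha^{1/2}$, with asymptotic equality if $\lambda\alpha^2\to0$.*

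*Proof.* (i) At $x=b\tanh b^2$ we have $\rho'(x)=\{b+\sinh(2b^2)/(4b)\}^{-1}$ and $\rho(x)^3/x^2=\tanh(b^2)/b^2$. Both decrease in $b$. In particular, $f$ is subadditive and $uf'(u)\le\frac23f(u)$ for $u>0$.

(ii) By (4), $f(u)\ge2T|u|-u^2$, and monotonicity gives the lower bound. Since $f(u)/u\to\infty$ as $u\downarrow0$, the infimum in (4) is attained at some $u_0>0$, where $f(u_0)=2Tu_0-u_0^2$. Hence $f(u)\le(1+|u|/u_0)f(u_0)\le T^2+2T|u|$. For $u\ge T$, part (i) then gives $f(u)\le3T^2(u/T)^{2/3}$, and the bound on $f'$ follows.

(iii) Comparing $t$ with $t+u$ gives $2\kappa u(z-t)\le\kappa u^2+f(u)$ for all $u$, so $|z-t|\le T_\kappa$. If $t\neq0$, comparing $t$ with 0 gives $\kappa t^2+f(t)\le2\kappa tz$, so $|z|\ge T_\kappa$. Stationarity gives $2\kappa tz=2\kappa t^2+tf'(t)$, whence $\kappa t^2\ge f(t)-tf'(t)\ge f(t)/3$.

(iv) The two bounds follow from $\rho(x)\le1$ and $\rho(x)\le x^{2/3}$. If $\lambda\alpha^2\to0$, then $\alpha u_0\le2\alpha\sqrt\lambda\to0$, so $f(u_0)\sim\lambda(\alpha u_0)^{2/3}$. If $\lambda\alpha^2\to\infty$, apply (iii) with $\kappa=1$, $z=T$, and $t=u_0$. It gives $3(\alpha u_0)^2/\rho(\alpha u_0)\ge\lambda\alpha^2$, so $\alpha u_0\to\infty$ and $f(u_0)\sim\lambda$. Substitution in (4) gives the matching lower bounds. $\square$

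## 3. DECOUPLING A GLOBAL MINIMIZER

Following the debiasing literature (Javanmard and Montanari 2018; Bellec and Zhang 2023), write $X=gc^\top+V$, where $g$ is one column of $X$ and $V$ is independent of $g$. We need to show that $g$ is nearly orthogonal to $V\hat h$, where $\hat h$ is the estimation error.

The idea is to freeze the scalar $c^\top h$ at a grid point and move it slightly in each direction. The two resulting minimizers may be far from $\hat h$. Nevertheless, their values of $g^\top Vh$ bracket the value at $\hat h$.

**Proposition 2.** *Let $\xi,g\sim N(0,I_n)$ and the $n\times p$ matrix $V$ be independent. Let $c\in\mathbb R^p$, a compact set $\mathcal H\subset\mathbb R^p$, and a lower semicontinuous function $\mathrm{pen}:\mathcal H\to\mathbb R$ be nonrandom, with $|c^\top h|\le1$ on $\mathcal H$. Put $R=\max_{h\in\mathcal H}\|Vh\|$. For each $x>0$, the following holds outside an event of probability at most $17n^6e^{-x^2/4}$. If $\max(\|\xi\|,\|g\|,R)\le2\sqrt n$, then for every $\omega\in[1/2,2]$, every minimizer $\hat h$ over $\mathcal H$ of*

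$$\omega\|\xi-g\,c^\top h-Vh\|^2+\mathrm{pen}(h)$$

*satisfies*

$$|g^\top V\hat h|\le\big\{x+3\sqrt n\,(|c^\top\hat h|+2/n)\big\}R+168/n.\tag{5}$$

*Proof.* Let $t\in[-1,1]$ and $\omega_0\in[1/2,2]$ be multiples of $n^{-3}$, and let $b=t\pm1/n$. There are at most $12n^6$ such triples. Define

$$\mathcal H_t=\{h\in\mathcal H:|c^\top h-t|\le n^{-3}\},\qquad G_b(h)=\omega_0\|\xi-bg-Vh\|^2+\mathrm{pen}(h),$$

and define $G_t$ likewise. If $\mathcal H_t$ is nonempty, choose a minimizer of $G_b$ over $\mathcal H_t$ of the form $h_b=\chi(\xi-bg,V)$, with $\chi$ measurable (Brown and Purves 1973). Put $x_b=x+3\sqrt n\,|b|$.

By independence, $\Pr\{|g^\top V\chi(\xi,V)|>x_bR\}\le2e^{-x_b^2/2}$. Given $(g,V)$, the likelihood ratio of the law of $\xi-bg$ to that of $\xi$ has second moment $e^{b^2\|g\|^2}$. The Cauchy–Schwarz inequality therefore gives

$$\Pr\{|g^\top Vh_b|>x_bR,\ \|g\|\le2\sqrt n\}\le e^{2nb^2}\big(2e^{-x_b^2/2}\big)^{1/2}\le\sqrt2\,e^{-x^2/4}.$$

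The exceptional event is the union of these events over all triples.

Now take $(t,\omega_0)$ within $n^{-3}$ of $(c^\top\hat h,\omega)$ in each coordinate, so that $\hat h\in\mathcal H_t$. On $\mathcal H_t$, the residual norms in the original objective and in $G_t$ are at most $6\sqrt n$. The two objectives thus differ by at most $36n^{-2}+48n^{-2}$. Hence

$$G_t(\hat h)\le G_t(h_b)+168n^{-2},\qquad G_b(h_b)\le G_b(\hat h).$$

Up to a term free of $h$, the difference $G_b(h)-G_t(h)$ equals $2\omega_0(b-t)g^\top Vh$. Adding the two inequalities gives $2\omega_0(b-t)g^\top V(h_b-\hat h)\le168n^{-2}$. The two choices of $b$ yield

$$g^\top Vh_{t+1/n}-168/n\ \le\ g^\top V\hat h\ \le\ g^\top Vh_{t-1/n}+168/n.$$

Since $|b|\le|c^\top\hat h|+2/n$, this proves (5). $\square$

## 4. SELECTION CONSISTENCY

The nonrandom quantities $p,K,\beta_0,\Sigma,\sigma,a,\lambda$ may all depend on $n$. The constant $M$ is fixed, and "w.p.a.1" means with probability approaching one. Write $\|h\|_\Sigma^2=h^\top\Sigma h$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The centered population version of $Q/n$ is

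$$F(\beta)=\log\big(1+\|\beta-\beta_0\|_\Sigma^2/\sigma^2\big)+\frac\lambda n\{d(\beta)-d(\beta_0)\}.$$

We use the following conditions.

(C1) $\Sigma$ has unit diagonal and eigenvalues in $[1/M,M]$.

(C2) $1\le s<p$, $\min(2s,p)\le K\le p$, and $K\log(ep/K)=o(n)$.

(C3) $sT^2=o(n)$, and $\liminf_n\inf\{F(\beta):\|\beta-\beta_0\|\ge\eta\sigma\}>0$ for every $\eta>0$.

(C4) $\|\Sigma^{-1}\|_\infty\le M$ and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le M$.

Condition (C2) allows $K=p$ whenever $p=o(n)$. Condition (C3) is the usual well-separated minimum condition of M-estimation. By Proposition 1, it holds if $s\lambda=o(n)$. It also holds if $sT^2=o(n)$ and $\|\mu\|_\infty=O(T)$.

Condition (C4) is needed only for Theorems 3(ii) and 4(i). It holds for any fixed $\Sigma$ and for $\Sigma_{jk}=\varrho^{|j-k|}$ with fixed $|\varrho|<1$. Unlike the irrepresentable condition, it does not require a bound below one.

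### 4.1 Rate of Convergence

Put $L=\log(np)$, and define

$$r^2=\frac{K\log(ep/K)+sT^2+\log n}{n},\qquad \Delta=r\,(T+\sqrt L),$$

$$Z=\frac{X^\top\varepsilon}{\|\varepsilon\|},\qquad\psi=\frac{X^\top(y-X\tilde\beta)}{\sigma\sqrt n}.$$

The vector $Z$ is exactly $N(0,\Sigma)$.

**Theorem 1.** *Under (C1)–(C3), there is a constant $C$ such that, w.p.a.1,*

$$\big\|\psi+\sqrt n\,\Sigma(\tilde\beta-\beta_0)/\sigma-Z\big\|_\infty\le C\Delta.\tag{6}$$

*Moreover, $\Delta=o(T+\sqrt{\log p})$ and*

$$\|\Sigma(\tilde\beta-\beta_0)\|_\infty=O_p\big\{\sigma(T+\sqrt{\log p})/\sqrt n\big\}.\tag{7}$$

If $K\asymp s$, $T=O(\sqrt{\log p})$, and $\log n=O(\log p)$, then $\Delta=O(\sqrt{s/n}\,\log p)$. This is the order of the remainder that Javanmard and Montanari (2018) obtained for the LASSO with a sufficiently large penalty. Here the criterion is nonconvex and $T$ may be arbitrarily small.

For fixed $a$ and $\sigma$ and $\lambda=\log n$, we have $T\to0$. If also $\|\Sigma^{-1}\|_\infty\le M$, then (7) gives $\|\tilde\beta-\beta_0\|_\infty=O_p(\sqrt{\log p/n})$.

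### 4.2 Independent Predictors

Let $S^\circ=\{j:|\mu_j+Z_j|>T\}$, the set selected by thresholding in the Gaussian sequence model. With $\Phi$ the standard normal distribution function, it misclassifies variable $j$ with probability

$$q_j=\begin{cases}2\Phi(-T),&j\notin S,\\ \Phi(T-|\mu_j|)-\Phi(-T-|\mu_j|),&j\in S.\end{cases}$$

Put $H=\sum_{j=1}^pq_j$.

**Theorem 2.** *Let $\Sigma=I$, and assume (C2) and (C3).*

(i) *If $\Delta\sqrt{\log p}\to0$, then*

$$\Pr(\tilde S=S)=\prod_{j=1}^p(1-q_j)+o(1).$$

*In particular, subtle uprooting is then selection consistent if and only if $H\to0$.*

(ii) *If $\Delta\sqrt{\log p}\to0$, $\liminf T>0$, and either $K=p$ or $H=o(K)$, then $|\tilde S\triangle S^\circ|=o_p(1+H)$.*

(iii) *If $p\to\infty$ and, for a fixed $\eta>0$,*

$$T\ge(1+\eta)\sqrt{2\log p},\qquad\min_{j\in S}|\mu_j|\ge(1+\eta)T+\sqrt{2\log s},$$

*then $\Pr(\tilde S=S)\to1$.*

The growth condition in (i) and (ii) holds if $T=O(\sqrt L)$ and $KL^3=o(n)$, so the sparsity may be nearly linear in $n$.

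Part (iii) does not need that condition. It reaches the signal level $\sqrt{2\log p}+\sqrt{2\log s}$ up to a factor arbitrarily close to one. For $s\le p/2$, this is to first order the boundary of exact recovery in the sequence model (Butucea et al. 2018). Ndaoud and Tsybakov (2020) attained its order under Gaussian designs with a two-stage procedure.

### 4.3 Correlated Predictors

**Theorem 3.** *Assume (C1)–(C3), and fix $\eta>0$.*

(i) *If $T\to0$, or if $s=o(p)$ and $T^2\le(2-\eta)\log p$, then $\Pr(\tilde S\subseteq S)\to0$.*

(ii) *If (C4) holds, $T\to\infty$, $T^2\ge(2+\eta)\log p$, and $\min_{j\in S}|\mu_j|/T\to\infty$, then $\Pr(\tilde S=S)\to1$.*

Part (i) contradicts Theorem 2 of Su (2015). Fix $p$, $a$, and the model, with $1\le s<p$, and take $K=p$ and $\lambda=\log n$. Then $T=O\{n^{-1/4}(\log n)^{3/4}\}$, so $\Pr(\tilde S=S)\to0$. Su's compact parameter set changes nothing when $\beta_0$ is an interior point, because $\tilde\beta$ is consistent.

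The failure is slow to appear. At $n=300$, $\sigma=1$, and $a=50$, formula (4) still gives $T\approx2.0$.

### 4.4 A Fixed Shape Parameter

By Proposition 1(iv), a fixed $a$ reaches $T^2\sim2\log p$ at $\lambda=\lambda_*$, defined below. Such a large penalty limits the size of a recoverable model. With $N=n/\log p$, set

$$\lambda_*=3\Big(\frac{n\log^2p}{4a\sigma^2}\Big)^{1/3},\qquad d_*=\frac29\,(4a\sigma^2)^{1/3}N^{2/3}\log N.$$

Let $d_0=d(\beta_0)$, the value of $\mathrm{tr}(W)$ at the truth.

**Theorem 4.** *Let $a$, $\sigma$, and $\eta\in(0,1)$ be fixed. Assume (C1), (C2), $s=o(p)$, and $1/M\le|\beta_{0j}|\le M$ for $j\in S$.*

(i) *If (C4) holds and $d_0\le(1-\eta)d_*$, then $\lambda=(1+\eta)\lambda_*$ gives $\Pr(\tilde S=S)\to1$.*

(ii) *If $d_0\ge(1+\eta)d_*$, then $\Pr(\tilde S=S)\to0$ for every nonrandom sequence $\lambda>0$.*

Here $d_0\asymp s$. By comparison, take $a=n$ and $\lambda=3\log p$, with $p\to\infty$ and the same coefficients. Theorem 3(ii) then gives consistency whenever $s\log p=o(n)$, under (C1), (C2), and (C4). Keeping $a$ fixed thus lowers the recoverable model size from nearly $N$ to order $N^{2/3}\log N$.

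## 5. DISCUSSION

This article contributes a leave-one-out bound for global minimizers and, through it, an exact description of selection by subtle uprooting. The proofs of Theorems 1 and 2 use only that $f$ is even and lower semicontinuous, vanishes at zero, is nondecreasing and subadditive on $[0,\infty)$, and has $T>0$. (If the infimum in (4) is not attained, use near-minimizers in Proposition 1(ii).) Both theorems therefore hold with the SCAD, MCP, bridge, or $\ell_0$ penalty in (3), with $F$ defined accordingly.

Some questions remain open. First, we assume Gaussian predictors, whereas Su (2015) allows general predictors with fixed $p$. Second, the product formula is proved only for $\Sigma=I$. Third, $\lambda_*$ involves $\sigma$, and we have not analyzed a plug-in choice. Finally, the results concern global minimizers, and say nothing about whether a given algorithm finds one.

## SUPPLEMENTARY MATERIALS

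Below, $C$ and $c$ in bounds denote positive constants that do not depend on $n$.

### S.1 Preliminaries

This subsection uses only (C1) and (C2). Put

$$A=X/\sqrt n,\qquad\xi=\varepsilon/\sigma,\qquad\tilde u=\sqrt n\,\tilde\beta/\sigma,\qquad\tilde h=\tilde u-\mu,\qquad\hat v=\|\xi-A\tilde h\|^2/n.$$

Then $\psi=A^\top(\xi-A\tilde h)$. Let $\delta$ be the smallest number such that

$$\big|\,\|t\xi-Ah\|^2-nt^2-\|h\|_\Sigma^2\,\big|\le\delta\,(nt^2+\|h\|_\Sigma^2)\quad\text{for all }t\in\mathbb R,\ \|h\|_0\le2K.\tag{S1}$$

The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). Apply this to $(\xi,X_J\Sigma_{JJ}^{-1/2})$ for the at most $(ep/K)^{2K}$ sets $J$ of size $\min(2K,p)$. We obtain

$$n\delta^2=O_p\{K\log(ep/K)\},\qquad n\delta^2\le C\{K\log(ep/K)+\log n\}\quad\text{w.p.a.1}.\tag{S2}$$

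We work on the latter event, so $\delta=o(1)$. Polarization in (S1) gives $|\xi^\top Ah|\le\delta\sqrt n\,\|h\|_\Sigma$. Also, (S1) shows that $\{Q(\beta)-Q(\beta_0)\}/n$ is within $C\delta$ of $F(\beta)$ whenever $\|\beta\|_0\le K$. Hence

$$F(\tilde\beta)\le\min\{0,F(0)\}+C\delta.\tag{S3}$$

The logarithm lies below its tangent lines. Therefore $\tilde u$ also minimizes

$$\|\xi-A(u-\mu)\|^2+\hat v\sum_jf(u_j)\quad\text{over }\|u\|_0\le K.\tag{S4}$$

Call $j$ *free* if $j\in\tilde S$ or $|\tilde S|<K$. For a free $j$, Proposition 1(iii) applies with

$$t=\tilde u_j,\qquad\kappa_j=\|A_j\|^2/\hat v,\qquad z_j=\tilde u_j+\psi_j/\|A_j\|^2,$$

where $A_j$ is column $j$ of $A$. In particular,

$$|\psi_j|\le T\max(\|A_j\|^2,\hat v).\tag{S5}$$

### S.2 Proof of Theorem 1

*Step 1: Euclidean error.* By (S3) and (C3), $\|\tilde h\|^2=o(n)$, so $\hat v\to1$. Compare $\tilde u$ with $\mu$ in (S4). Since $f(\mu_j)-f(\tilde u_j)\le f(\tilde h_j)\le T^2+2T|\tilde h_j|$, we get

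$$(1-\delta)\|\tilde h\|_\Sigma^2\le2\delta\sqrt n\,\|\tilde h\|_\Sigma+2sT^2+4T\sqrt s\,\|\tilde h\|.$$

Thus

$$\|\tilde h\|_\Sigma\le C(\delta\sqrt n+T\sqrt s)\le C_1r\sqrt n,\qquad|\hat v-1|+\max_j\big|\|A_j\|^2-1\big|\le Cr,\tag{S6}$$

where $r\to0$.

*Step 2: the score.* If $j$ is free, then $|\psi_j|\le2T$ by (S5). If $j$ is not free, then $|\tilde S|=K<p$, so $K\ge2s$. At least $K/2$ selected indices then lie outside $S$, and one of them, $k$, has $\tilde u_k^2\le2\|\tilde h\|^2/K$.

Set coordinate $k$ to zero and coordinate $j$ to $\mathrm{sgn}(\psi_j)|\tilde u_k|$; we may assume $\psi_j\neq0$. This preserves the penalty and the model size. By (S4) and (S1),

$$2|\psi_j||\tilde u_k|\le8\tilde u_k^2+2|\psi_k||\tilde u_k|.$$

Combining both cases with (S6) gives $\|\psi\|_\infty\le C(T+\delta\sqrt{n/K})$. By (S2), this is $O_p(T+\sqrt{\log p})$, and it is at most $C(T+\sqrt L)$.

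*Step 3: decoupling.* Fix $j$. Let $g=X_j$, let $c$ be column $j$ of $\Sigma$, and let $V=X-gc^\top$. Since $\Sigma_{jj}=1$, the matrix $V$ is independent of $g$. Apply Proposition 2 with $x=6\sqrt L$ and

$$\mathcal H=\{(\beta-\beta_0)/\sigma:\|\beta\|_0\le K,\ \|\beta-\beta_0\|_\Sigma\le C_1r\sigma\},\qquad\mathrm{pen}(h)=\lambda\,d(\beta_0+\sigma h).$$

On $\mathcal H$ we have $|c^\top h|\le C_1r\le1$ for large $n$, and (S1) gives $R\le4C_1r\sqrt n$. By (S4) and (S6), $\hat h=\tilde h/\sqrt n$ is a minimizer for $\omega=1/\hat v$. The exceptional probabilities, summed over $j$, total at most $17pn^6(np)^{-9}\to0$.

Now

$$\{(A^\top A-\Sigma)\tilde h\}_j=n^{-1/2}g^\top V\hat h+(\|A_j\|^2-1)(\Sigma\tilde h)_j.$$

So (5) gives, w.p.a.1,

$$\|(A^\top A-\Sigma)\tilde h\|_\infty\le Cr\big(\sqrt L+\|\Sigma\tilde h\|_\infty\big).$$

*Step 4: conclusion.* We have $A^\top\xi=n^{-1/2}\|\xi\|Z$, and $\|Z\|_\infty\le2\sqrt L$ w.p.a.1. Hence $\|A^\top\xi-Z\|_\infty\le Cr\sqrt L$. Let $E$ be the left side of (6). Steps 2 and 3 give

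$$E\le Cr\big(\sqrt L+\|\Sigma\tilde h\|_\infty\big)\le Cr\big(\sqrt L+T+E\big).$$

Since $r\to0$, this proves (6).

If $p\ge\sqrt n$, then $L\le3\log p$. Otherwise $r^2L\le2(p+pT^2+\log n)(\log n)/n=o(1+T^2)$. In both cases $\Delta=o(T+\sqrt{\log p})$. Finally, (7) follows from (6), Step 2, and $\|Z\|_\infty=O_p(\sqrt{\log p})$. $\square$

### S.3 Proof of Theorem 2

For free $j$, relations (6), (S5), and (S6) give $|z_j-\mu_j-Z_j|+|T_{\kappa_j}-T|\le C_2\Delta$. Define the boundary set

$$\mathcal B=\big\{j:\big||\mu_j+Z_j|-T\big|\le C_2\Delta\big\}.$$

By Proposition 1(iii), w.p.a.1,

$$\tilde S\subseteq S^\circ\cup\mathcal B,\qquad\text{and}\qquad\tilde S\triangle S^\circ\subseteq\mathcal B\ \text{ whenever }|\tilde S|<K\text{ or }K=p.\tag{S7}$$

Since $s<K$, it follows that on $\{\mathcal B=\emptyset\}$ the events $\tilde S=S$ and $S^\circ=S$ coincide.

For (iii), note that $\Delta=o(T)$. Also $\|Z\|_\infty\le\sqrt{2\log p}$ w.p.a.1, and $\max_{j\in S}|Z_j|\le\sqrt{2\log s}+O_p(1)$. So $\mathcal B=\emptyset$ and $S^\circ=S$ w.p.a.1, which proves (iii).

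Now assume $\Delta\sqrt{\log p}\to0$ and $T\ge c$. We claim that

$$\mathbb E|\mathcal B|=o(1+H).\tag{S8}$$

Let $\varphi$ be the standard normal density and put $m_j=|T-|\mu_j||$. The density of $|\mu_j+Z_j|$ at $x\ge0$ is at most $2\varphi(x-|\mu_j|)$, so

$$\Pr(j\in\mathcal B)\le4C_2\Delta\,\varphi(m_j)\,e^{C_2\Delta m_j}.$$

By symmetry, take $\mu_j\ge0$. Variable $j$ is misclassified by $S^\circ$ when $\mu_j+Z_j$ falls in a certain interval that has endpoint $T$ and length $\min(T,1)/(1+m_j)$. On that interval the density is at least $e^{-3/2}\varphi(m_j)$. Thus $q_j\ge c\,\varphi(m_j)/(1+m_j)$.

If $m_j\le2\sqrt{\log p}$, these bounds give $\Pr(j\in\mathcal B)\le C\Delta\sqrt{\log p}\,q_j$. Otherwise $\Pr(j\in\mathcal B)\le C\Delta e^{-m_j^2/4}\le C\Delta/p$. Summing over $j$ proves (S8).

For (i), pass to subsequences so that one of three cases holds.

- $T\ge c$ and $H$ is bounded. Then $\mathcal B=\emptyset$ w.p.a.1. By independence, $\Pr(S^\circ=S)=\prod_j(1-q_j)$.
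- $T\ge c$ and $H\to\infty$. The count $|S^\circ\triangle S|$ has mean $H$ and variance at most $H$, whereas $|\mathcal B|=o_p(H)$. By (S7), $\tilde S=S$ requires $|S^\circ\triangle S|\le|\mathcal B|$, which has vanishing probability. The product is at most $e^{-H}\to0$.
- $T\to0$. Take any $j\notin S$. By (S7), $\tilde S=S$ requires $|Z_j|\le T+C_2\Delta\to0$. Also $1-q_j\to0$, so both sides vanish.

The product tends to one exactly when $H\to0$. This proves (i).

For (ii), the case $K=p$ follows from (S7) and (S8). If $K<p$, then $K-s\ge K/2$ and $|\tilde S|\le s+|S^\circ\triangle S|+|\mathcal B|$. When $H=o(K)$, Markov's inequality gives $|\tilde S|<K$ w.p.a.1, and the same argument applies. $\square$

### S.4 Proof of Theorem 3

Let $\Pi=\Sigma_{SS}^{-1}\Sigma_{SS^c}$, $\Gamma=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Pi$, and $\zeta=Z_{S^c}-\Pi^\top Z_S\sim N(0,\Gamma)$. The eigenvalues of $\Gamma$ lie in $[1/M,M]$, and $\Gamma_{jj}\le1$.

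*Part (i).* We show, without (C3), that under either hypothesis of (i) and for a sufficiently small fixed $\tau>0$,

$$\Pr(\tilde S\subseteq S,\ \hat v\le1+\tau)\to0.\tag{S9}$$

This suffices, because $\hat v\to1$ in probability under (C3).

Among the minimizers of $Q$ over vectors supported in $S$, choose one with the smallest residual sum of squares, measurably in $(X_S,\varepsilon)$. Write $\sigma\bar\xi$ for its residual and put $\bar v=\|\bar\xi\|^2/n$. On the event in (S9), this vector is itself a global minimizer, with $1-\delta\le\bar v\le1+\tau$ and with every coordinate free. Applying (S5) to it gives, for large $n$,

$$|X_j^\top\bar\xi|/\|\bar\xi\|\le(1+\tau)T\quad\text{for all }j\notin S.$$

Given $(X_S,\varepsilon)$, the vector $X_{S^c}^\top\bar\xi/\|\bar\xi\|$ is Gaussian with covariance $\Gamma$. A centered Gaussian gives a symmetric convex set at least as much mass as any of its translates does (Anderson 1955). So the probability in (S9) is at most

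$$\Pr\{\|\zeta\|_\infty\le(1+\tau)T\}+o(1).$$

This vanishes if $T\to0$.

Suppose instead that $s=o(p)$. The matrix $\Sigma_{S^cS^c}-\Gamma$ is positive semidefinite, with rank at most $s$ and norm at most $M$. Its trace is therefore $o(p)$, so at least $p/2$ indices have $\Gamma_{jj}\ge1-\tau$. Each row of $\Gamma$ has at most $M^2/\tau^2$ entries exceeding $\tau$ in absolute value. We can thus select $cp$ of these indices with pairwise correlations at most $2\tau$.

By the inequality of Slepian (1962), the maximum of the corresponding standardized variables is stochastically at least $\sqrt{2\tau}\,N_0+\sqrt{1-2\tau}\max_{1\le i\le cp}N_i$, where the $N_i$ are independent standard normals. Hence $\|\zeta\|_\infty\ge(1-2\tau)\sqrt{2\log p}$ w.p.a.1. For small $\tau$ this exceeds $(1+\tau)T$, proving (S9).

*Part (ii).* By (7) and (C4), $\|\tilde h\|_\infty=O_p(T)$. Thus $S\subseteq\tilde S$ w.p.a.1, and $\max_{j\in S}|f'(\tilde u_j)|=o_p(T)$ by Proposition 1(ii). It remains to show that $\nu=\tilde u_{S^c}$ vanishes.

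Define $D$ by $D_S=-\Pi\nu$ and $D_{S^c}=\nu$. Then

$$\|D\|_1\le(1+M)\|\nu\|_1,\qquad D^\top\Sigma\tilde h=\|D\|_\Sigma^2=\nu^\top\Gamma\nu,\qquad Z^\top D=\zeta^\top\nu.$$

Compare $\tilde u$ in (S4) with $\tilde u-D$, which is supported in $S$. Concavity of $f$ gives

$$0\le\|AD\|^2+2\psi^\top D+\hat v\sum_{j\in S}|f'(\tilde u_j)||D_j|-\hat v\sum_{j\notin S}f(\nu_j).$$

Insert (S1) and (6), using $\Delta=o(T)$:

$$(1-\delta)\,\nu^\top\Gamma\nu+\hat v\sum_jf(\nu_j)\le2\zeta^\top\nu+o_p(T)\|\nu\|_1.$$

Put $U=\nu^\top\Gamma\nu+\sum_jf(\nu_j)$. By (4), $2T|\nu_j|\le\nu_j^2+f(\nu_j)$, so $T\|\nu\|_1\le CU$. Therefore

$$\{1-o_p(1)\}\,U\le2\zeta^\top\nu.\tag{S10}$$

Choose $\theta\in(0,1)$ with $\theta^2(2+\eta)>2$, and put $\ell=\theta^2T^2$. We have $\Pr(\chi_k^2>k\ell)\le(\ell e^{1-\ell})^{k/2}$ for $\ell>1$, and $p(\ell e^{1-\ell})^{1/2}\to0$. A union bound shows that, w.p.a.1,

$$\zeta_J^\top\Gamma_{JJ}^{-1}\zeta_J\le\theta^2T^2|J|\quad\text{for all }J\subseteq S^c.$$

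On this event, consider the coercive function

$$\Psi(w)=w^\top\Gamma w-2\zeta^\top w/\theta+\sum_j\{T^2-(T-|w_j|)_+^2\}.$$

We use the coordinatewise concavity behind the exact $\ell_0$ relaxation of Soubies, Blanc-Féraud, and Aubert (2015). Because $\Gamma_{jj}\le1$, the function $\Psi$ is concave in $w_j$ on $[0,T]$ and on $[-T,0]$. Moving one coordinate at a time, we find a minimizer with each $w_j=0$ or $|w_j|\ge T$. If its support is $J$, then

$$\min\Psi\ge T^2|J|-\zeta_J^\top\Gamma_{JJ}^{-1}\zeta_J/\theta^2\ge0.$$

By the lower bound in Proposition 1(ii), it follows that $2\zeta^\top\nu\le\theta U$. With (S10), this forces $U=0$, and hence $\nu=0$, w.p.a.1. $\square$

### S.5 Proof of Theorem 4

Condition (C2) implies $N\to\infty$. Write $m=\lambda d_0/n$ and $x=\|\beta-\beta_0\|_\Sigma^2/\sigma^2$. Note that $d_0\asymp s$ and $\lambda_*d_*/n=\frac23\log N$. By concavity of $\rho$,

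$$d_0-d(\beta)\le\sum_{j\in S}\frac{|\beta_j-\beta_{0j}|}{|\beta_{0j}|}\le C\sqrt{sx}.$$

Hence

$$F(\beta)\ge\log(1+x)-m\min\{1,\ C\sqrt{x/s}\}.\tag{S11}$$

By Proposition 1(iv), $T^2\le2(\lambda/\lambda_*)^{3/2}\log p$, with asymptotic equality when $\lambda\asymp\lambda_*$.

*Part (i).* Here $T^2\sim2(1+\eta)^{3/2}\log p\to\infty$. Also $sT^2=o(n)$ and $\min_{j\in S}|\mu_j|/T\asymp\sqrt N$. By Theorem 3(ii), it is enough to verify the separation in (C3). We have

$$m\le(1-\eta^2)\tfrac23\log N,\qquad m/\sqrt s\le CN^{-1/3}\sqrt{\log N}.$$

For $x\le N^{2/3}/\log^2N$, the subtracted term in (S11) is uniformly $o(1)$. For larger $x$, we have $F(\beta)\ge\{\frac23\eta^2-o(1)\}\log N$. Thus (C3) holds.

*Part (ii).* Now $s\to\infty$. Since $t/\log t$ is eventually increasing and $\log d_*\sim\frac23\log N$,

$$\lambda_*d_0/n\ge\{1+\eta-o(1)\}\log s.\tag{S12}$$

Also $F(0)=\log s-m+O(1)$. From here on, $x$ is evaluated at $\tilde\beta$. We first show that, w.p.a.1, $\tilde S=S$ implies $x\ge cs$. Pass to subsequences so that one of two cases holds.

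- $m\ge(1+\eta/2)\log s$. Then $F(0)\le-cm$, and (S3) and (S11) give $x\ge cs$.
- $m<(1+\eta/2)\log s$. Then (S12) gives $\lambda\le(1-c)\lambda_*$, so (S9) applies. Thus $\tilde S=S$ implies $\hat v>1+\tau$, and hence $x\ge\tau/2$, w.p.a.1. By (S3) and (S11), $\log(1+x)\le C(\log s)\sqrt{x/s}+o(1)$. This excludes $x\le\sqrt s$, and for $x>\sqrt s$ it forces $x\ge cs$.

It remains to show that $x\ge cs$ is incompatible with $\tilde S=S$. If $x\ge cs$, then

$$F(\tilde\beta)\ge\log s-C-m+\lambda\,d(\tilde\beta)/n.$$

The two bounds in (S3) give $m\ge\log s-C$ and $\lambda\,d(\tilde\beta)/n\le C$. The first shows that $\lambda s/n\to\infty$, and the second then shows that $d(\tilde\beta)=o(s)$.

On the other hand, $\hat v\ge cs$ by (S1), so $\kappa_j\le C/s$. For $j\in\tilde S$, the last inequality of Proposition 1(iii) gives

$$\tilde\beta_j^2/\rho(\sqrt a\,|\tilde\beta_j|)\ge c\lambda s/n\to\infty.$$

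The function $t^2/\rho(\sqrt a\,t)$ is bounded on bounded subsets of $(0,\infty)$. So $\rho(\sqrt a\,|\tilde\beta_j|)\ge1/2$ for all $j\in\tilde S$ when $n$ is large. Therefore $|\tilde S|\le2d(\tilde\beta)=o(s)$, and $\tilde S\ne S$. $\square$
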